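\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\LL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Nonlinear versus linear stabilization under\\
Desch--Schappacher feedback perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $\dot x=Ax+Bu$ on separable Hilbert spaces, where $A$ generates a
$C_0$-semigroup and $B$ is $p$-admissible for some $p<\infty$. Suppose that a
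nonlinear feedback makes the origin locally uniformly asymptotically stable,
and that near the origin it is either Lipschitz, or uniformly continuous and
robust to small input disturbances. We prove that a bounded linear feedback
then stabilizes the system exponentially. For contraction semigroups, this
happens exactly when a Hautus test holds for finite families of approximate
eigenvectors. Uniform continuity cannot be weakened to continuity: when $A$ is
skew-adjoint, $p=2$ and the collocated transfer function is bounded, a
continuous stabilizing feedback exists if and only if an $L^1$ observability
inequality holds, and this is a strictly weaker condition. For the wave and
Schr\"odinger equations with Dirichlet control on a smooth bounded domain of
dimension at least two, no Lipschitz feedback is uniformly stabilizing. The
suprema of the polynomial decay exponents that bounded linear feedback can
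achieve for them are $2$ and $4$, respectively.
\end{abstract}

\noindent{\bf Keywords}: Exponential stabilization, nonlinear feedback,
Desch--Schappacher operator, admissibility, Hautus test, boundary control.

\section{Introduction}

We study the control system
\begin{equation}\label{S}
\begin{cases}
\dot x(t)=Ax(t)+Bu(t),\quad t>0,\\
x(0)=x_0,
\end{cases}
\end{equation}
whose state space $X$ and input space $U$ are separable complex Hilbert spaces.
The operator $A$ generates a $C_0$-semigroup $S(t)$ on $X$. The operator $B$
maps $U$ boundedly into the extrapolation space $X_{-1}$, and is $p$-admissible
for some $1\le p<\infty$. These are standing assumptions. They cover many
boundary and point actuators. A feedback $u=-\rho Kx$ with $K\in\LL(X,U)$ turns
\eqref{S} into $\dot x=Ax-\rho BKx$, in which $BK$ is a Desch--Schappacher
perturbation of $A$. For contraction semigroups, El Alaoui and Ouzahra
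\cite{EO} proposed an observation estimate as a sufficient condition for such a
perturbation to give exponential decay at small gains $\rho$. This leads to two
questions. Which actuators $B$ admit a stabilizing perturbation of this type?
When there is none, can a nonlinear continuous function of the state do better?

For bounded $B$, stabilizability by bounded linear feedback is equivalent to a
weak observability inequality \cite{TWX}, and nonlinear feedback gains nothing.
For conservative systems it is also equivalent to a Hautus test
\cite{Liu,Mil}. For unbounded $2$-admissible $B$, weak observability still
yields a stabilizing linear feedback \cite{FLT,LWXY,MWY}. However, that feedback
is in general only densely defined, so it is not a continuous function of the
state. The same occurs in Fredholm backstepping \cite{GHMXZ}. Bounded feedbacks
are known for particular classes, such as the delay systems of \cite{MWY2}. The
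classical obstruction to their existence is compactness \cite{Gib,Tri}, which
does not cover noncompact or nonlinear feedbacks.

Our purpose is to show that the answer to the second question depends on whether
the continuity of the feedback is uniform. For an arbitrary semigroup, a
Lipschitz stabilizing feedback, or a uniformly continuous robustly stabilizing
one, can always be replaced by a bounded linear one (Theorem~\ref{T1}). For
contraction semigroups, we answer the first question by a frequency domain
criterion (Theorem~\ref{T2}). For skew-adjoint $A$, it follows that the estimate
of \cite{EO} holds for some feedback as soon as any bounded feedback is
stabilizing. For skew-adjoint $A$, $p=2$ and a bounded collocated transfer
function, we then characterize stabilizability by merely continuous feedback
(Theorem~\ref{T3}). In particular, there is a linear system that is globally
exponentially stabilized by a continuous static feedback of linear growth, and
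by no bounded linear one.

These results are proved in Section 2, together with polynomial decay estimates
for the case where the criterion fails. Section 3 treats boundary control of the
wave and Schr\"odinger equations, and relates scalar control to Rudin's
$\Lambda(2)$ sets.

\section{Exponential stabilization}

We first collect the facts on admissibility that we need, and specify what
stabilization by a nonlinear feedback means.

\subsection{Preliminary results}

Put $\Phi_tu=\int_0^tS_{-1}(t-s)Bu(s)\,ds$. By $p$-admissibility
(see \cite{W,TW}), for each $T>0$ there is $M_T$ such that
\begin{equation}\label{ad}
\|\Phi_tu\|\le M_T\|u\|_{L^p(0,t;U)},\qquad 0\le t\le T,
\end{equation}
and the mild solution $x(t)=S(t)x_0+\Phi_tu$ is continuous in $X$. The adjoint
$B^*$ belongs to $\LL(D(A^*),U)$, and for $y\in D(A^*)$,
\begin{equation}\label{dual}
\ip{\Phi_tu}{y}=\int_0^t\ip{u(s)}{B^*S(t-s)^*y}\,ds,\qquad
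\int_0^T\|B^*S(t)^*y\|\,dt\le M_TT^{1/p}\|y\|.
\end{equation}

Let $K\in\LL(X,U)$. By the Desch--Schappacher theorem
\cite[Section III.3]{EN}, the operator $A_K=(A_{-1}-BK)|_X$ generates a
semigroup $S_K(t)$, with
$S_K(t)x=S(t)x-\Phi_t(KS_K(\cdot)x)$. Estimate \eqref{ad} implies that
$\|R(\lambda,A_{-1})B\|_{\LL(U,X)}\to0$ as $\lambda\to+\infty$. Hence
$R(\lambda,A_K)=(I+R(\lambda,A_{-1})BK)^{-1}R(\lambda,A)$ for large $\lambda$.
Taking adjoints gives
\begin{equation}\label{adj}
D(A_K^*)=D(A^*),\qquad A_K^*=A^*-K^*B^*.
\end{equation}

A \emph{feedback} is a continuous map $k:X\to U$ with $k(0)=0$. With an input
disturbance $d\in L^\infty(0,\infty;U)$, the closed loop is
\begin{equation}\label{CL}
\dot x(t)=Ax(t)+B\bigl(k(x(t))+d(t)\bigr),\qquad x(0)=x_0.
\end{equation}
Solutions are always mild solutions. Near a point where $k$ is Lipschitz, local
existence and uniqueness follow from \eqref{ad} and the contraction principle.
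If $k$ is globally Lipschitz, solutions are global, and on bounded time
intervals they are Lipschitz functions of $(x_0,d)$. This follows from
Gronwall's lemma applied to the $p$-th power of \eqref{ad}.

\begin{definition}\label{D}
The feedback $k$ is \emph{stabilizing} if there are $r>0$ and a function $\beta$
of class $\mathcal{KL}$ with the following property. For $d=0$ and
$\|x_0\|\le r$, system \eqref{CL} has a global solution, and every solution
satisfies $\|x(t)\|\le\beta(\|x_0\|,t)$ on its interval of definition.

It is \emph{robustly stabilizing} if, in addition, there is $\gamma$ of class
$\mathcal K$ such that every solution with $\|x_0\|\le r$ and
$\|d\|_\infty\le r$ satisfies, on its interval of definition,
\[
\|x(t)\|\le\beta(\|x_0\|,t)+\gamma(\|d\|_\infty).
\]
\end{definition}

Here $\gamma$ and $\beta(\cdot,t)$ are continuous, increasing and zero at zero,
while $\beta(s,\cdot)$ decreases to zero. These are the usual notions of local
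uniform asymptotic stability and local input-to-state stability. No decay rate
is prescribed.

We write $y\otimes x$ for the operator $\ip{\cdot}{x}y$. The singular values of
a compact operator $N$ are $s_1(N)\ge s_2(N)\ge\dots$, and
$\|N\|_1=\sum_js_j(N)$ is the norm of the trace class $\mathcal S_1(X,U)$. The
bounded functionals on this space are the maps $N\mapsto\tr(F^*N)$ with
$F\in\LL(X,U)$, and such a functional has norm $\|F\|$. In particular, for
orthonormal vectors $e_j$,
\begin{equation}\label{tr}
\Bigl|\sum_j\ip{Fe_j}{Ne_j}\Bigr|\le\|F\|\,\|N\|_1.
\end{equation}
The next lemma is a form of Gaussian integration by parts. Its constant does not
depend on the dimension.

\begin{lemma}\label{G}
Let $e_1,\dots,e_m\in X$ be orthonormal, let $v_j\in U$ and $s_j>0$, and let
$g_j$ be independent real standard Gaussian variables. Put
$\xi=\sum_j\sqrt{s_j}g_je_j$. If $h:X\to U$ is $L$-Lipschitz, then
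\[
\Bigl|\E\Bigl\langle h(\xi),\sum_j\sqrt{s_j}g_jv_j\Bigr\rangle\Bigr|
\le2L\Bigl\|\sum_js_j\,v_j\otimes e_j\Bigr\|_1.
\]
\end{lemma}

\begin{proof}
Define a linear operator $F$ by $Fe_j=s_j^{-1/2}\E[g_jh(\xi)]$, and $F=0$ on
the orthogonal complement of the $e_j$. Let $a$ be a real combination of the
$e_j$. Differentiating the Gaussian density gives
$Fa=\frac{d}{d\tau}\E h(\xi+\tau a)|_{\tau=0}$, so $\|Fa\|\le L\|a\|$. Splitting
complex coefficients into real and imaginary parts, we get $\|F\|\le2L$. The
expectation in the statement equals $\sum_j\ip{Fe_j}{s_jv_j}$, and \eqref{tr}
concludes the proof.
\end{proof}

\subsection{A linearization method}

Our first main result requires nothing beyond the standing assumptions. Let
$\Sigma$ be the unit sphere of $X$.

\begin{theorem}\label{T1}
The following assertions are equivalent.
\begin{enumerate}
\item[(i)] There is $K\in\LL(X,U)$ such that $S_K(t)$ is exponentially stable.
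\item[(ii)] There is a stabilizing feedback which is Lipschitz on a
neighbourhood of $0$.
\item[(iii)] There is a robustly stabilizing feedback which is uniformly
continuous on a neighbourhood of $0$.
\item[(iv)] There are $T>0$, $\alpha\in(0,1)$ and a bounded map
$f:[0,T]\times\Sigma\to U$, measurable in $t$ and Lipschitz in $x$ uniformly in
$t$, such that
\[
\|S(T)x+\Phi_Tf(\cdot,x)\|\le\alpha,\qquad x\in\Sigma.
\]
\end{enumerate}
\end{theorem}

Two classical ideas enter the proof. The approximation of uniformly continuous
maps by Lipschitz maps, and the linearization of Lipschitz maps by averaging,
come from the nonlinear geometry of Banach spaces \cite{BL}. The last step is a
receding horizon argument.

\begin{proof}
Assume (i) and take $k=-K$. The response of \eqref{CL} to $d$ on a unit time
interval is bounded by $C\|d\|_\infty$. Summing a geometric series gives
$\|x(t)\|\le Ce^{-\sigma t}\|x_0\|+C\|d\|_\infty$ with $\sigma>0$. Thus (ii) and
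(iii) hold.

\smallskip
Assume (ii) or (iii), the neighbourhood being the closed ball $\mathcal B$ of
radius $R$. Choose $0<r_0\le\min(r,R/4)$ with $\beta(r_0,0)\le R/4$, and then
$T$ with $\beta(r_0,T)\le r_0/4$. Kirszbraun's theorem states that a Lipschitz
map from a subset of a Hilbert space into a Hilbert space extends to the whole
space with the same constant. In case (ii), let $h$ be such an extension of
$k|_{\mathcal B}$.

In case (iii), fix $\varepsilon>0$ with $3\varepsilon\le r$ and
$\gamma(3\varepsilon)\le r_0/4$. Choose $\eta>0$ such that $k$ varies by at most
$\varepsilon$ between points of $\mathcal B$ at distance at most $\eta$. By
subdividing segments, we see that $k$ is $(2\varepsilon/\eta)$-Lipschitz on a
maximal $\eta$-separated subset of $\mathcal B$. Let $h$ be a Kirszbraun
extension from this subset. Then $\|h-k\|\le3\varepsilon$ on $\mathcal B$.

In both cases, let $x(t;x_0)$ solve $\dot x=Ax+Bh(x)$ with $\|x_0\|=r_0$. While
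it stays in $\mathcal B$, it solves \eqref{CL} with $d=h(x)-k(x)$, so its norm
is at most $R/2$. It therefore never leaves $\mathcal B$, and
$\|x(T;x_0)\|\le r_0/2$. Hence (iv) holds with $\alpha=1/2$ and
$f(t,x)=r_0^{-1}h(x(t;r_0x))$.

\smallskip
It remains to deduce (i) from (iv).

\smallskip\noindent
\emph{Step 1: a bounded control depending linearly on the initial state.}
Extend $f$ by $f(t,x)=\|x\|f(t,x/\|x\|)$ and $f(t,0)=0$. Then the maps
$f(t,\cdot)$ have a common Lipschitz constant $L>0$ on $X$, and
\begin{equation}\label{st}
\|S(T)x+\Phi_Tf(\cdot,x)\|\le\alpha\|x\|,\qquad x\in X.
\end{equation}
Let $Z\in\LL(X)$ have finite rank and range in $D(A^*)$, with singular value
decomposition $Z=\sum_js_j\,y_j\otimes e_j$. Put
\[
\xi=\sum_j\sqrt{s_j}g_je_j,\qquad \zeta=\sum_j\sqrt{s_j}g_jy_j.
\]
Then $\E\ip{S(T)\xi}{\zeta}=\overline{\tr(S(T)^*Z)}$ and
$\E\|\xi\|\|\zeta\|=\|Z\|_1$. Take $x=\xi$ in \eqref{st}, pair with $\zeta$ and
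take expectations. By \eqref{dual} and Lemma~\ref{G}, applied for each $t$ with
$v_j=B^*S(T-t)^*y_j$, we obtain
\[
|\tr(S(T)^*Z)|\le\alpha\|Z\|_1+2L\int_0^T\|B^*S(T-t)^*Z\|_1\,dt.
\]
Thus $\tr(S(T)^*Z)$ is a bounded linear functional of the pair
\[
\bigl(Z,\ B^*S(T-\cdot)^*Z\bigr)\in
\mathcal S_1(X,X)\times L^1(0,T;\mathcal S_1(X,U)).
\]
Extend it by the Hahn--Banach theorem. Since $\mathcal S_1(X,U)$ is separable,
functionals on the second factor are given by bounded weak-$*$ measurable
functions. We get $D\in\LL(X)$ with $\|D\|\le\alpha$, and $F(t)\in\LL(X,U)$ with
$\|F(t)\|\le2L$, such that
\[
\tr(S(T)^*Z)=\tr(D^*Z)-\int_0^T\tr\bigl(F(t)^*B^*S(T-t)^*Z\bigr)\,dt.
\]
Each $F(\cdot)x$ is measurable by Pettis' theorem. Taking $Z=y\otimes x$ and
using the density of $D(A^*)$ gives
\[
S(T)x+\Phi_T(F(\cdot)x)=Dx,\qquad x\in X.
\]
Extend $F$ to $[0,\infty)$ by $F(nT+t)=F(t)D^n$ for $0\le t<T$, and put
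$W(t)x=S(t)x+\Phi_t(F(\cdot)x)$. Then $W(nT+t)=W(t)D^n$. Hence $\|F(t)\|$ and
$\|W(t)\|$ decay exponentially.

\smallskip\noindent
\emph{Step 2: a quadratic problem whose controls are continuous.}
For $w\in\mathcal H:=L^2(\R;X)$ and $x\in X$, put
\[
u_w(t)=\int_0^\infty F(s)w(t-s)\,ds,\qquad z(t;x,w)=S(t)x+\Phi_tu_w.
\]
By the Cauchy--Schwarz inequality and the continuity of translations in
$\mathcal H$, the function $u_w$ is continuous and
$\|u_w\|_\infty\le C\|w\|_{\mathcal H}$. Define
\[
V(x)=\inf_{w\in\mathcal H}
\Bigl(\|w\|_{\mathcal H}^2+\int_0^\infty\|z(t;x,w)\|^2dt\Bigr).
\]
For $w=\mathbf 1_{[0,1]}S(\cdot)x$, Fubini's theorem in $X_{-1}$ gives
\[
z(t;x,w)=(1-t)_+S(t)x+\int_0^{\min(t,1)}W(t-s)S(s)x\,ds.
\]
Consequently $V(x)\le C\|x\|^2$.

The triples $(x,w,z(\cdot;x,w))$ with square integrable last component form a
closed subspace of $X\times\mathcal H\times L^2(0,\infty;X)$. By the projection
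theorem, the infimum is attained at a unique $w_x$, which depends linearly on
$x$. Moreover $\|w_x\|_{\mathcal H}\le C\|x\|$. Hence the operators
$G(t)x:=u_{w_x}(t)$ are uniformly bounded in $\LL(X,U)$ and strongly continuous
in $t$.

Write $z=z(\cdot;x,w_x)$. For the initial state $z(\tau)$, the competitor
$w_x(\tau+\cdot)$ produces the trajectory $z(\tau+\cdot)$ and has the same norm
as $w_x$. Therefore
\begin{equation}\label{bell}
V(z(\tau))+\int_0^\tau\|z(t)\|^2dt\le V(x),\qquad\tau\ge0.
\end{equation}

\smallskip\noindent
\emph{Step 3: the static feedback.}
Put $K=-G(0)$ and $x(t)=S_K(t)x_0$. For $\tau>0$, write
$t_\tau=\tau\lfloor t/\tau\rfloor$. Let $x_\tau$ be the solution of \eqref{S}
defined step by step by the control $u(t)=G(t-t_\tau)x_\tau(t_\tau)$. Summing
\eqref{bell} over the steps gives
\[
\int_0^\infty\|x_\tau(t)\|^2dt\le V(x_0).
\]
Fix $T_1>0$. Since $(t,x)\mapsto G(t)x$ is continuous,
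\[
\varepsilon_\tau:=\sup_{t\le T_1}\|G(t-t_\tau)x(t_\tau)-G(0)x(t)\|\to0
\quad\text{as }\tau\to0.
\]
By \eqref{ad}, the function $m(t)=\sup_{s\le t}\|x_\tau(s)-x(s)\|^p$ satisfies
$m(t)\le C\int_0^tm(s)\,ds+C\varepsilon_\tau^p$ on $[0,T_1]$, with $C$
independent of $\tau$. Thus $x_\tau\to x$ uniformly on $[0,T_1]$. As $T_1$ is
arbitrary, $\int_0^\infty\|S_K(t)x_0\|^2dt\le V(x_0)$ for every $x_0$. By
Datko's theorem \cite[Section V.1]{EN}, a semigroup with square integrable
orbits is exponentially stable.
\end{proof}

\begin{remark}
Assertion (iv) also covers time-varying, delayed, sampled and dynamic
controllers, provided the control they produce is, in the supremum norm, a
Lipschitz function of the initial state. No decay rate is lost either. If (iv)
holds with $\alpha<e^{-\sigma T}$, apply the theorem to $A+\sigma$ and
$e^{\sigma t}f$. This gives $K$ with $\|S_K(t)\|\le Ce^{-\sigma t}$.
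\end{remark}

\subsection{A frequency domain approach}

We now decide when the assertions of Theorem~\ref{T1} hold for a contraction
semigroup. Call $y\in D(A^*)$ a \emph{$\delta$-quasimode} if
$\|(A^*-i\omega)y\|\le\delta\|y\|$ for some $\omega\in\R$. Different quasimodes
may have different frequencies $\omega$.

\begin{theorem}\label{T2}
Let $S(t)$ be a contraction semigroup. The following assertions are equivalent.
\begin{enumerate}
\item[(a)] The assertions of Theorem~\ref{T1} hold.
\item[(b)] There is $\delta>0$ such that every finite family of
$\delta$-quasimodes satisfies
\begin{equation}\label{H}
\Bigl\|\sum_jB^*y_j\otimes y_j\Bigr\|_1\ge\delta\sum_j\|y_j\|^2.
\end{equation}
\item[(c)] There are $K\in\LL(X,U)$ and $\rho_1>0$ such that $S_{\rho K}(t)$ is
exponentially stable for every $\rho\in(0,\rho_1)$.
\end{enumerate}
If $A$ is skew-adjoint, they are also equivalent to each of the following.
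\begin{enumerate}
\item[(d)] There is $\delta>0$ such that \eqref{H} holds for every finite
orthonormal family of $\delta$-quasimodes.
\item[(e)] There are $K\in\LL(X,U)$ and $T,\delta>0$ such that
\begin{equation}\label{obs}
\int_0^T\re\ip{KS(t)x}{B^*S(t)x}\,dt\ge\delta\|x\|^2,\qquad x\in D(A).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Writing $R(1+i\omega,A^*)$ as a Laplace transform and using \eqref{dual}, we
find $b>0$ such that
\begin{equation}\label{b}
\|B^*y\|\le b\bigl(\|y\|+\|(A^*-i\omega)y\|\bigr),
\qquad y\in D(A^*),\ \omega\in\R.
\end{equation}
We use the following intermediate property:
\begin{equation}\label{P}
\begin{gathered}
\text{there are $K\in\LL(X,U)$ and $\delta\in(0,1]$ such that}\\
\re\ip{Ky}{B^*y}\ge\|y\|^2\quad\text{for all $\delta$-quasimodes }y.
\end{gathered}
\end{equation}

\emph{(a) implies \eqref{P}.} Let $S_{K_0}(t)$ be exponentially stable. Put
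$Q=\int_0^\infty S_{K_0}(t)S_{K_0}(t)^*dt$, as a strong integral, and
$K_1=K_0Q$. We have $2\re\ip{A_{K_0}^*y}{Qy}=-\|y\|^2$. By \eqref{adj}, for all
$y\in D(A^*)$ and $\omega\in\R$,
\begin{equation}\label{lyap}
2\re\ip{K_1y}{B^*y}=\|y\|^2+2\re\ip{(A^*-i\omega)y}{Qy}.
\end{equation}
So \eqref{P} holds with $K=4K_1$ as soon as $4\delta\|Q\|\le1$.

\smallskip
\emph{\eqref{P} is equivalent to (b).} Property \eqref{P} gives
$\sum_j\|y_j\|^2\le\re\tr\bigl(K^*\sum_jB^*y_j\otimes y_j\bigr)$, and hence (b)
after decreasing $\delta$. Conversely, the operators $\sum_jB^*y_j\otimes y_j$
built from $\delta$-quasimodes with $\sum_j\|y_j\|^2=1$ form a convex subset of
$\mathcal S_1(X,U)$. By (b), this set misses the open ball of radius $\delta$.
Separation gives $K$ as in \eqref{P}, with $\|K\|\le1/\delta$.

\smallskip
\emph{\eqref{P} implies (c).} Let $\rho>0$ satisfy $\rho b\|K\|\le\delta/4$. Let
$\re\lambda\ge0$, let $\omega=\operatorname{Im}\lambda$, and let $y\in D(A^*)$
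be a unit vector. Put $v=(\lambda-A_{\rho K}^*)y$ and $q=\|(A^*-i\omega)y\|$.
Since $A^*$ is dissipative, \eqref{b} gives
\[
q\le\|(\lambda-A^*)y\|\le\|v\|+\tfrac\delta4(1+q).
\]
If $\|v\|\le\delta/2$, then $q\le\delta$, and therefore
$\|v\|\ge\re\ip{v}{y}\ge\rho\re\ip{B^*y}{Ky}\ge\rho$. In all cases
$\|v\|\ge\min(\rho,\delta/2)$. Boundary points of the spectrum are approximate
eigenvalues, so the resolvent of $A_{\rho K}^*$ exists and is bounded on
$\re\lambda\ge0$. By the Gearhart--Pr\"uss theorem \cite[Section V.1]{EN}, this
means that $S_{\rho K}(t)^*$ is exponentially stable. Clearly (c) implies (a).

\smallskip
From now on $A$ is skew-adjoint, and we write $A^*=iH$. Clearly (b) implies (d).

\smallskip
\emph{(d) implies \eqref{P}.} We may assume $\delta\le1$. Partition $\R$ into
half-open intervals of length $\delta$, and call the corresponding spectral
subspaces of $H$ windows. A vector $y$ in a window is a $\delta$-quasimode, and
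$\|B^*y\|\le2b\|y\|$.

Let $Z$ be a finite sum of operators $y\otimes y$, each $y$ lying in a window.
Diagonalizing in each window, we write $Z=\sum_{j=1}^mz_j\,y_j\otimes y_j$ with
$z_1\ge\dots\ge z_m>0$, where the $y_j$ are orthonormal and lie in windows. Put
$P_l=\sum_{j\le l}y_j\otimes y_j$. The operator $B^*P_l$ has rank at most $l$.
Its singular values have sum at least $\delta l$, and their squares have sum at
most $4b^2l$. If $n$ of them are at least $\delta/2$, then
\[
\delta l\le\delta l/2+2b\sqrt{nl}.
\]
Hence $n\ge l/\nu$, where $\nu=\lceil16b^2/\delta^2\rceil$. Since
$B^*P_l=B^*Z\sum_{j\le l}z_j^{-1}y_j\otimes y_j$, we deduce that
$s_{\lceil l/\nu\rceil}(B^*Z)\ge\delta z_l/2$. Summing over $l$ gives
\[
\tr Z\le C_0\|B^*Z\|_1,\qquad C_0=2\nu/\delta.
\]
By separation as above, there is an operator of norm at most $C_0$ which
satisfies the inequality of \eqref{P} in every window.

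Apply this to the $N$ partitions with endpoints in $j\delta/N+\delta\mathbb Z$,
$0\le j<N$, and let $K$ be the mean of the $N$ operators obtained. An open
interval $I$ of length $\delta/N$ lies within one interval of each of these
partitions, with at most one exception. So, for $N\ge2(1+2bC_0)$ and $y$ in the
spectral subspace of $I$,
\[
\re\ip{Ky}{B^*y}\ge\Bigl(1-\frac{1+2bC_0}{N}\Bigr)\|y\|^2\ge\tfrac12\|y\|^2.
\]
Now let $y$ be a unit $\varepsilon$-quasimode of frequency $\omega$, and centre
$I$ at $\omega$. The spectral component $y'$ of $y$ outside $I$ satisfies
$\|y'\|\le2N\varepsilon/\delta$ and $\|(A^*-i\omega)y'\|\le\varepsilon$. By
\eqref{b}, $\|B^*y'\|=O(\varepsilon)$. Hence
$\re\ip{Ky}{B^*y}\ge\frac12-O(\varepsilon)$, uniformly in $\omega$. Thus
\eqref{P} holds for $4K$ and a small $\varepsilon$.

\smallskip
\emph{(a) is equivalent to (e).} Take $y=S(t)x$ and $\omega=0$ in \eqref{lyap}.
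The last term equals $-\frac{d}{dt}\ip{QS(t)x}{S(t)x}$. Integrating over $[0,T]$
with $T>\|Q\|$ gives \eqref{obs} for $K_1$. Conversely, assume (e). By
\eqref{dual}, the bounded operator $\Gamma x=S(T)^*\Phi_T(KS(\cdot)x)$ satisfies
$\re\ip{\Gamma x}{x}\ge\delta\|x\|^2$, so it is invertible. The control
$f(t,x)=-KS(t)\Gamma^{-1}x$ steers $x$ to zero at time $T$. This gives assertion
(iv) of Theorem~\ref{T1}.
\end{proof}

\begin{remark}
Inequality \eqref{obs} is the observation estimate of \cite{EO} for the
perturbation $BK$. For a single quasimode, \eqref{H} is the usual Hautus test,
which characterizes exact controllability when $A$ is skew-adjoint and $p=2$
\cite{Mil}. For $m$ orthonormal quasimodes, it says that the square root of the
Gram matrix of the outputs $B^*y_j$ has trace at least $\delta m$. So the number
of independent outputs must be proportional to $m$.
\end{remark}

\subsection{A state-dependent smoothing method}

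We turn to feedbacks that are only continuous. Let $A$ be skew-adjoint and $B$
be $2$-admissible. Then $\Psi x=B^*S(\cdot)x$ extends to a bounded map from $X$
to $L^2(0,\tau;U)$ for every $\tau$. As in \cite{AT}, we assume that the
collocated transfer function is bounded:
\begin{equation}\label{WP}
\sup_{\re\lambda\ge1}
\bigl\|B^*\bigl(R(\lambda,A_{-1})-R(1,A_{-1})\bigr)B\bigr\|<\infty.
\end{equation}
By \cite{CW}, the triple $(A,B,B^*)$ is then well posed. That is, there is a
linear input-output map $\mathbb F$ on $L^2_{\rm loc}([0,\infty);U)$ such that,
for $0\le t\le\tau$,
\begin{equation}\label{io}
\|\mathbb Fu\|_{L^2(0,t;U)}\le C_\tau\|u\|_{L^2(0,t;U)},\qquad
(\mathbb Fu)(t+\cdot)=\Psi\Phi_tu+\mathbb F\bigl(u(t+\cdot)\bigr).
\end{equation}

\begin{theorem}\label{T3}
Let $A$ be skew-adjoint, let $B$ be $2$-admissible, and assume \eqref{WP}. A
stabilizing feedback exists if and only if, for some $T,\delta>0$,
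\begin{equation}\label{L1}
\int_0^T\|B^*S(t)x\|\,dt\ge\delta\|x\|,\qquad x\in D(A).
\end{equation}
In that case, for every small $\rho>0$ there is a robustly stabilizing feedback
$k$ which is positively homogeneous of degree one, is locally Lipschitz on
$X\setminus\{0\}$, and satisfies $\|k(x)\|\le\rho\|x\|$. For $d=0$, system
\eqref{CL} has a unique global solution for each $x_0$. There are $C,\sigma>0$
such that, for all $x_0$ and $d$, every solution satisfies
\begin{equation}\label{iss}
\|x(t)\|\le Ce^{-\sigma t}\|x_0\|+C\|d\|_\infty.
\end{equation}
\end{theorem}

We start from saturated collocated damping, which Slemrod \cite{Sle} used for
bounded $B$. Since $B^*x$ is not defined on all of $X$, we replace it by a time
average whose length is adapted to the regularity of $x$.

\begin{proof}
A stabilizing feedback is bounded on a ball around $0$. Hence there are
$r_0,T,C>0$ such that each $x_0$ of norm $r_0$ is steered to
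$\|x(T)\|\le r_0/2$ by a control with $\|u\|_\infty\le C$. By \eqref{dual},
\begin{equation}\label{pair}
\ip{x(T)}{S(T)x_0}=\|x_0\|^2+\int_0^T\ip{u(t)}{(\Psi x_0)(t)}\,dt.
\end{equation}
Thus $r_0^2/2\le C\|\Psi x_0\|_{L^1(0,T;U)}$, which gives \eqref{L1}.

\smallskip\noindent
\emph{Step 1: the feedback.} Assume \eqref{L1}, and let $0<\rho<1$. For
$n\ge1$ and $x\ne0$, put
\[
m_n(x)=\sup_{0\le s\le1/n}\|S(s)x-x\|,\qquad
a_n(x)=\min\Bigl\{1,\Bigl(2-\frac{2m_n(x)}{\rho\|x\|}\Bigr)_+\Bigr\}.
\]
Let $a_0=0$ and $\chi_n=a_n-a_{n-1}$. The seminorms $m_n$ are $2$-Lipschitz and
invariant under $S(t)$, and they decrease pointwise to $0$. Therefore $(\chi_n)$
is a locally finite, locally Lipschitz partition of unity on $X\setminus\{0\}$.
Moreover, $\chi_n(x)\ne0$ implies $m_n(x)<\rho\|x\|$. Define
\[
C_nx=n\int_0^{1/n}(\Psi x)(s)\,ds,\qquad
c(x)=\sum_n\chi_n(x)C_nx,\qquad
k(x)=-\rho\,\pi_{\|x\|}(c(x)),
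\]
and $k(0)=0$. Here $\pi_r$ is the projection onto the closed ball of radius $r$
in $U$, so that $\|\pi_r(v)-\pi_{r'}(v')\|\le\|v-v'\|+|r-r'|$. Each $C_n$ is
bounded. Hence $k$ has the stated homogeneity, regularity and bound.

In Steps 1 to 3, constants $C$ do not depend on $\rho$ or on the solution. Let
$\|x_0\|=1$ and $\|d\|_\infty\le\rho^2$, and put $u=k(x)+d$. As long as
$\|x(t)\|\le2$, we have $\|u(t)\|\le3\rho$. So, for small $\rho$, \eqref{ad}
gives
\begin{equation}\label{near}
\|x(t)-S(t)x_0\|\le C\rho\le\tfrac12,\qquad 0\le t\le T,
\end{equation}
as long as the solution exists. A solution with bounded control has a limit at
the end of its interval, and by \eqref{near} this limit is not zero. The
solution therefore exists and is unique on $[0,T]$. We extend $u$ by zero after
time $T$.

\smallskip\noindent
\emph{Step 2: comparison with the free output.} Put $y=\Psi x_0$. We claim that
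\begin{equation}\label{claim}
\|c(x(\cdot))-y\|_{L^2(0,T;U)}\le C\rho.
\end{equation}
Let $n_0$ be the least $n$ such that $\chi_n(x(t))\ne0$ for some $t\in[0,T]$. By
\eqref{near} and the invariance of $m_{n_0}$, we have $m_{n_0}(x_0)\le C\rho$.
Write $x_0=x'+x''$ with $x'=n_0\int_0^{1/n_0}S(s)x_0\,ds$. Then $x'\in D(A)$,
and
\[
\|x''\|\le C\rho,\qquad n_0^{-1}\|Ax'\|=\|S(1/n_0)x_0-x_0\|\le C\rho.
\]
Let $\mathcal Mv(t)=\sup_{n\ge1}n\int_t^{t+1/n}\|v(s)\|\,ds$. The function
$\Psi x'$ has derivative $\Psi Ax'$, and $C_nS(t)x_0=n\int_t^{t+1/n}y(s)\,ds$.
Hence, for almost every $t$ and all $n\ge n_0$,
\[
\|C_nS(t)x_0-y(t)\|\le
n_0^{-1}\mathcal M(\Psi Ax')(t)+\mathcal M(\Psi x'')(t)+\|(\Psi x'')(t)\|.
\]
By \eqref{io} and the Cauchy--Schwarz inequality, we also have, for all $n$,
\[
\|C_n\Phi_tu\|\le\mathcal M(\mathbb Fu)(t)
+\sqrt n\,\|\mathbb F(u(t+\cdot))\|_{L^2(0,1/n;U)}
\le\mathcal M(\mathbb Fu)(t)+C\rho.
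\]
Neither bound depends on $n$, and $c(x(t))$ is a convex combination of the
vectors $C_nS(t)x_0+C_n\Phi_tu$ with $n\ge n_0$. By the Hardy--Littlewood
inequality, $\|\mathcal Mv\|_{L^2(0,T)}\le C\|v\|_{L^2(0,T+1;U)}$. This proves
\eqref{claim}.

\smallskip\noindent
\emph{Step 3: decay over one period.} Estimates \eqref{near} and \eqref{claim}
give $\|u+\rho\pi_1(y)\|_{L^2(0,T;U)}\le C\rho^2$. Hence
\[
\|x(T)\|^2=1+2\re\int_0^T\ip{u}{y}\,dt+\|\Phi_Tu\|^2
\le1-2\rho\int_0^T\min(\|y\|,\|y\|^2)\,dt+C\rho^2.
\]
Put $\kappa=\min(1,\delta/(2T))$. For $s\ge0$ we have
$\min(s,s^2)\ge\kappa s-\kappa^2$. By \eqref{L1}, which extends to $\Psi x_0$ by
density, the last integral is at least $\kappa\delta/2$. So, for small $\rho$,
there is $q<1$ such that $\|x(T)\|\le q$ for all the data considered.

\smallskip\noindent
\emph{Step 4: conclusion.} Fix such a $\rho$. Since $\|k(x)\|\le\rho\|x\|$,
Gronwall's lemma gives, for any solution and any $d$,
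\[
\|x(t)\|\le C(\|x(t_0)\|+\|d\|_\infty),\qquad t_0\le t\le t_0+T.
\]
If $\|d\|_\infty\le\rho^2\|x(t_0)\|$, then Step 3 and homogeneity give
$\|x(t_0+T)\|\le q\|x(t_0)\|$. In all cases, therefore,
\[
\|x(t_0+T)\|\le q\|x(t_0)\|+C(1+\rho^{-2})\|d\|_\infty.
\]
Iteration proves \eqref{iss}. For $d=0$ and $x_0\ne0$, global existence and
uniqueness follow by repeating Step 1. For $d=0$ and $x_0=0$, they follow from
\eqref{iss}.
\end{proof}

\subsection{Polynomial decay}

When \eqref{H} fails, the extent of its failure limits the decay that a bounded
linear feedback can produce.

\begin{proposition}\label{PR}
Let $A$ be skew-adjoint with compact resolvent, and let $0<\theta\le1$. Let
$P_R$ be the spectral projection for the eigenvalues of modulus at most $R$, and
put $\Lambda=(I-A^2)^{1/2}$.
\begin{enumerate}
\item[(1)] Suppose that $\|B^*P_R\|_1\le CR^{-\theta}\rank P_R$ for large $R$.
Then the assertions of Theorem~\ref{T1} fail. For each $K\in\LL(X,U)$ such that
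$S_K(t)$ is bounded, there is $c>0$ with
\[
\|S_K(t)(I-A_K)^{-1}\|\ge ct^{-1/\theta}\quad\text{for large }t.
\]
\item[(2)] Suppose that $B$ is $2$-admissible, that \eqref{S} is exactly
controllable with $L^2$ controls, and that $B^*\Lambda^{-\theta}$ extends to an
operator $K\in\LL(X,U)$. Then $S_K(t)$ is bounded, and
$\|S_K(t)(I-A_K)^{-1}\|=O(t^{-1/\theta})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $e_1,\dots,e_m$ be an orthonormal basis of the range of $P_R$ made of
eigenvectors. As $R\to\infty$, these families violate \eqref{H}. Now let
$S_K(t)$ be bounded. By \eqref{pair} and \eqref{tr},
\[
\Bigl|m-\sum_j\ip{S_K(t)e_j}{S(t)e_j}\Bigr|
\le\int_0^t\|KS_K(s)\|\,\|B^*P_RS(s)\|_1\,ds\le C_1tR^{-\theta}m,
\]
with $C_1>0$. Take $R=(2C_1t)^{1/\theta}$. Then, for some $j$,
\[
\tfrac12\le|\ip{S_K(t)e_j}{e_j}|
\le\|S_K(t)(I-A_K)^{-1}\|\,\|(I-A_K^*)e_j\|.
\]
The last factor is $O(R)$ by \eqref{adj}.

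(2) Put $G=A_K^*=-A-K^*B^*$, with domain $D(A)$. Since
$K\Lambda^\theta y=B^*y$,
\begin{equation}\label{diss}
\re\ip{Gy}{\Lambda^\theta y}=-\|B^*y\|^2,\qquad y\in D(A).
\end{equation}
Hence $\|\Lambda^{\theta/2}S_K(t)^*y\|$ is nonincreasing for $y\in D(A)$. The
operator $B$ is also admissible for $S(-t)$, so $S_K(t)$ is a group. It follows
that $(\int_0^1\|S_K(t)^*y\|^2dt)^{1/2}$ is an equivalent Hilbert norm, in which
$\mu-G$ is maximal accretive and invertible for large $\mu$. By Kato's theorem
\cite{Kato}, two invertible operators that have the same domain, and are maximal
accretive for equivalent Hilbert norms, have the same fractional domains of
every order in $(0,1)$. Thus $\|(\mu-G)^{\theta/2}y\|$ and
$\|\Lambda^{\theta/2}y\|$ are equivalent norms. Since $(\mu-G)^{\theta/2}$
commutes with $S_K(t)^*$, this semigroup is bounded on $X$.

We now derive a resolvent bound from a Hautus inequality, in the manner of
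\cite{CPSST}. Exact controllability implies \cite{Mil}
\[
\|y\|\le C\bigl(\|(A+i\omega)y\|+\|B^*y\|\bigr),\qquad y\in D(A),\ \omega\in\R.
\]
Let $\|y\|=1$ and $v=(i\omega-G)y$. Then $1\le C(\|v\|+\|B^*y\|)$. If $\|v\|$ is
below a fixed small constant, \eqref{diss} gives
\[
c\le\|B^*y\|^2=\re\ip{v}{\Lambda^\theta y}
\le\|v\|\,\|\Lambda y\|^\theta\le C(1+|\omega|)^\theta\|v\|,
\]
because $A$ and $G$ have equivalent graph norms. As the semigroup is bounded, we
conclude that $R(i\omega,A_K)$ exists for all real $\omega$ and has norm
$O((1+|\omega|)^\theta)$. For a bounded semigroup on a Hilbert space, this
implies the stated decay by the Borichev--Tomilov theorem \cite{BT}.
\end{proof}

\section{Examples}

\begin{example}
Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary,
and let $U=L^2(\partial\Omega)$. Consider the two systems
\[
\text{(W)}\ \begin{cases}z_{tt}=\Delta z&\text{in }\Omega,\\
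z=u&\text{on }\partial\Omega,\end{cases}
\qquad\qquad
\text{(Sch)}\ \begin{cases}z_t=-i\Delta z&\text{in }\Omega,\\
z=u&\text{on }\partial\Omega,\end{cases}
\]
in $X=L^2(\Omega)\times H^{-1}(\Omega)$ and $X=H^{-1}(\Omega)$, respectively. In
both cases $A$ is skew-adjoint, $B$ is $2$-admissible and the system is exactly
controllable \cite{Lions,LT,TW}.

Let $(\varphi_j)$ be an orthonormal basis of Dirichlet eigenfunctions, with
$-\Delta\varphi_j=\lambda_j^2\varphi_j$. The eigenvalues of $A$ are
$\pm i\lambda_j$ for (W) and $i\lambda_j^2$ for (Sch). By Green's formula, $B^*$
sends the corresponding unit eigenvectors to $\mathcal N\varphi_j$, up to
factors of constant modulus, where $\mathcal N=\partial_\nu(-\Delta)^{-1/2}$.

Let $\Pi_\lambda$ be the projection onto the span of the $\varphi_j$ with
$\lambda_j\le\lambda$. By elliptic regularity and the trace theorem, for each
integer $l\ge2$ the operator $\mathcal N\Pi_\lambda$ maps $L^2(\Omega)$ into
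$H^{l-3/2}(\partial\Omega)$ with norm $O(\lambda^{l-1})$. Weyl's law on
$\partial\Omega$ then gives
\[
s_j(\mathcal N\Pi_\lambda)\le C_l\,\lambda^{l-1}j^{-(l-3/2)/(n-1)}.
\]
We use $l=2$ for $j\le\lambda^{n-1}$ and $l=n+1$ for $j>\lambda^{n-1}$. Summing,
we obtain
\[
\|\mathcal N\Pi_\lambda\|_1\le C\lambda^{n-1/2},
\qquad\text{whereas}\qquad\rank\Pi_\lambda\asymp\lambda^n.
\]
So Proposition~\ref{PR}(1) applies, with $\theta=1/2$ for (W) and $\theta=1/4$
for (Sch). Moreover, $\mathcal N(-\Delta)^{-s/2}$ is bounded from $L^2(\Omega)$
to $U$ for each $s>1/2$. So part (2) applies with every larger $\theta\le1$. We
reach the following conclusions, although the whole boundary is controlled.
\begin{itemize}
\item Neither system has a stabilizing feedback that is Lipschitz near $0$, nor
a robustly stabilizing feedback that is uniformly continuous near $0$.
\item If $K\in\LL(X,U)$ gives a bounded semigroup, then for large $t$ the norm
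$\|S_K(t)(I-A_K)^{-1}\|$ is at least $ct^{-2}$ for (W), and at least $ct^{-4}$
for (Sch).
\item For every $\varepsilon>0$, a bounded feedback $K=B^*\Lambda^{-\theta}$
achieves $O(t^{-2+\varepsilon})$ for (W), and $O(t^{-4+\varepsilon})$ for (Sch).
\end{itemize}
\end{example}

\begin{example}
Let $E\subset\mathbb Z$ be an infinite set such that
\begin{equation}\label{thin}
\sup_{\omega\in\R}\sum_{n\in E}\frac1{1+|\omega-n|}<\infty.
\end{equation}
On $X=\ell^2(E)$, with $U=\mathbb C$, consider
\begin{equation}\label{osc}
\dot x_n=inx_n+u,\qquad n\in E.
\end{equation}
Here $B^*S(t)x=\sum_nx_ne^{int}$. By Parseval's identity, $B$ is $2$-admissible
and the system is exactly controllable. The transfer function is
$\sum_n\bigl((\lambda-in)^{-1}-(1-in)^{-1}\bigr)$, so \eqref{thin} implies
\eqref{WP}.

For $m$ coordinate vectors, the left side of \eqref{H} equals $\sqrt m$. Hence
all assertions of Theorem~\ref{T1} fail. On the other hand, by periodicity,
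\eqref{L1} says that the norms of $L^1(0,2\pi)$ and $L^2(0,2\pi)$ are equivalent
on trigonometric polynomials with frequencies in $E$. This is the definition of
a $\Lambda(2)$ set \cite{Rud}. By Theorem~\ref{T3}, \emph{under \eqref{thin},
system \eqref{osc} has a continuous stabilizing feedback if and only if $E$ is a
$\Lambda(2)$ set.}

The lacunary set $E=\{2^j:j\ge0\}$ satisfies \eqref{thin} and is a $\Lambda(2)$
set \cite{Rud}. The corresponding system is therefore robustly and globally
exponentially stabilized by a continuous homogeneous feedback. No bounded linear
feedback stabilizes it exponentially. This shows that uniform continuity cannot
be replaced by continuity in Theorem~\ref{T1}(iii).

The set $E=\{j^2:j\ge1\}$ also satisfies \eqref{thin}, since an interval of
length $\ell$ contains at most $1+\sqrt\ell$ squares. In the coordinates
$x_{j^2}=ij^{-1}\int_0^\pi z(\zeta)\sin(j\zeta)\,d\zeta$, system \eqref{osc} is
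then
\[
z_t=-iz_{\zeta\zeta}\quad\text{on }(0,\pi),\qquad z(0,t)=u(t),\quad z(\pi,t)=0,
\]
in $H^{-1}(0,\pi)$. This equation thus has a continuous stabilizing feedback
exactly when the squares form a $\Lambda(2)$ set. The latter question goes back
to \cite{Rud}, and we do not settle it here.
\end{example}

\begin{example}
The conditions of Theorem~\ref{T2} can hold even if $Bu\notin X$ for every
$u\ne0$. Take $X=U=\ell^2(\mathbb N)$, $Ae_n=ine_n$ and $B^*e_n=e_n+w_n$, where
$(w_n)$ is dense in the ball of radius $1/2$. For $u\ne0$, the coordinates
$\ip{u}{e_n+w_n}$ of $Bu$ do not tend to zero. By Parseval's identity, $B$ is
$2$-admissible, and for $x\in D(A)$,
\[
\int_0^{2\pi}\re\ip{S(t)x}{B^*S(t)x}\,dt
=2\pi\sum_n|x_n|^2\re\ip{e_n}{e_n+w_n}\ge\pi\|x\|^2.
\]
This is \eqref{obs} with $K=I$.
\end{example}

\section{Conclusion}

For systems with a $p$-admissible control operator, $p<\infty$, Lipschitz
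stabilization and uniformly continuous robust stabilization are possible exactly
when a linear Desch--Schappacher feedback perturbation gives exponential decay.
For contraction semigroups, this is decided by the test \eqref{H}, and small
gains suffice. Continuous feedback stabilizes strictly more systems. We have
characterized them when $A$ is skew-adjoint, $B$ is $2$-admissible and
\eqref{WP} holds. We have not obtained such a characterization without these
assumptions, nor decided whether the limiting exponents $2$ and $4$ in Example 1
are attained.

\end{document}
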